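# The maximum cut separator problem and optimal approximation under simple Horn-free constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite set of labels, we want to maximize a sum of local payoffs over the labelings that satisfy a system of hard constraints. Suppose that the hard relations include the constants and define neither a nontrivial equivalence relation nor the Horn clause $x\wedge y\to z$. Assuming the Unique Games Conjecture and $P\ne NP$, we prove that one semidefinite program then gives the best polynomial time estimate of the optimal value, for every finite family of payoffs. This extends Raghavendra's theorem to a wide class of hard constraints on arbitrary finite domains. For dismantlable constraints, which include all packing constraints, we also give an optimal rounding algorithm. Under the same complexity assumptions, the approximation threshold of the maximum cut separator problem is half the Goemans–Williamson constant.

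**Keywords:** Combinatorial Optimization, Constraint Satisfaction, Semidefinite Programming, Separator Problem

## 1 Introduction

Let $D$ be a finite set of labels. Let $H$ be a finite set of relations on $D$ containing every singleton $\{a\}$, and let $\mathcal P$ be a finite set of rational-valued functions $D^k\to[0,1]$. An instance $I$ consists of a set $V$ of variables, hard constraints and soft constraints. A *hard constraint* $h$ requires a tuple $(u_1,\dots,u_k)$ of variables to take its value in a relation $R_h\in H$. A *soft constraint* $e$ applies a payoff $P_e\in\mathcal P$ to a tuple of variables and has a weight $w_e\ge0$, where $\sum_e w_e\le1$. We only consider feasible instances. We write $\mathrm{OPT}(I)$ for the maximum of $\sum_e w_eP_e$ over the labelings that satisfy all hard constraints.

Our starting point is the cut separator problem of Ben-Ameur and Didi Biha [1]. A graph with nonadjacent terminals $a,b$ is partitioned into $A\ni a$, $B\ni b$ and $C$. No edge may join $A$ to $B$, and the objective is the cost of the set $\delta(C)$ of edges leaving $C$. They solve the minimization problem and suggest linear and semidefinite relaxations for the maximization problem. This raises the question of which relaxation is best when some constraints can never be violated.

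Without hard constraints, Raghavendra [19] proved that a basic semidefinite program is optimal under the Unique Games Conjecture, and Raghavendra and Steurer [20] showed how to round it. Kumar, Manokaran, Tulsiani and Vishnoi [13] pointed out that this framework does not handle hard constraints. They proved a linear programming analogue for packing and covering constraints with a linear objective. Guruswami and Lee [7] showed that hard constraints can change approximability drastically. For exact optimization, Kolmogorov, Krokhin and Rolínek [12] showed that one should discard the labels that occur in no feasible solution and then solve a linear relaxation. Our relaxation follows the same principle.

A relation is *definable* if it can be expressed from $H$ and equality by conjunction and existential quantification. We say that $H$ is

- *simple* if every definable equivalence relation on a subset $B\subseteq D$ is equality or $B^2$;
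- *Horn-free* if there are no two labels $0,1$ for which $\{0,1\}^3\setminus\{(1,1,0)\}$ is definable.

Packing constraints, precedence constraints over a finite lattice and linear equations over a finite field each have both properties. So do the constraints of the cut separator problem.

We will prove that, for simple Horn-free $H$ and every $\mathcal P$, each integrality gap of a program $SDP^*$ is also a hardness gap (Theorem 4.6). The main difficulty is that a Unique Games reduction violates a few constraints even on positive instances. We repair them by deforming the labeling gradually into a fixed feasible solution, and we obtain the deformation from the structure theory of finite algebras.

A problem is called *UG-hard* if it is NP-hard under the Unique Games Conjecture [11]. A proof of the conjecture is announced in the preprint [18]; given it, UG-hard may be read as NP-hard.

We will use the following notation. The set of feasible labelings is $S$. A constraint is identified with its set of variables, and $S_u$, $S_{uu'}$, $S_h$, $S_e$ denote projections of $S$. A set of tuples is *connected* if any two of its members are joined, inside the set, by changes of one entry at a time.

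Section 2 defines the relaxations. Section 3 turns deformable gap instances into hardness results, and Section 4 proves the main theorem. Section 5 gives the rounding algorithm for dismantlable constraints, Section 6 treats cut separators, and Section 7 concludes.

## 2 Semidefinite formulations

The program $SDP$ has distributions $\mu_u$ on $D$, $\mu_h$ on $R_h$ and $\mu_e$ on $D^e$. It also has a symmetric matrix $X$ indexed by $\{0\}\cup(V\times D)$.

$$
(SDP)\quad\begin{cases}
\max\ \sum_e w_e\,\mathbb E_{\mu_e}P_e\\
\text{the $j$-th marginal of $\mu_h$ is $\mu_{u_j}$} & \forall h,\ j\\
\text{the marginal of $\mu_e$ on $u$ is $\mu_u$} & \forall e,\ u\in e\\
X(0,0)=1,\quad X(0,ua)=\mu_u(a) & \forall u,\ a\\
X(ua,ub)=\mu_u(a)\,\mathbf 1[a=b] & \forall u,\ a,\ b\\
X(ua,u'b)=\mu_e(x_u=a,\ x_{u'}=b) & \forall e,\ u,u'\in e,\ a,\ b\\
X\succeq0
\end{cases}
$$

The program $SDP^*$ adds two requirements. All these distributions must be supported on the corresponding projections of $S$. Moreover, whenever $S_{uu'}$ is the graph of a bijection $\sigma$, the rows $ua$ and $u'\sigma(a)$ of $X$ must be equal. Clearly $\mathrm{OPT}\le SDP^*\le SDP$. The gap curves are

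$$\Gamma(c)=\inf\{\mathrm{OPT}(I):SDP(I)\ge c\},\qquad \Gamma^*(c)=\inf\{\mathrm{OPT}(I):SDP^*(I)\ge c\}.$$

Let $(\chi_{u,i})_i$ be an orthonormal basis of the mean zero functions in $L^2(\mu_u)$. By a change of basis, the matrix $X$ of $SDP$ exists if and only if there are vectors $z_{u,i}$, orthonormal for each $u$, such that

$$\langle z_{u,i},z_{u',j}\rangle=\mathbb E_{\mu_e}[\chi_{u,i}\chi_{u',j}]\qquad\forall e,\ u,u'\in e.\tag{2.1}$$

The conditions on $\mu_u$, $\mu_e$ and $X$ are preserved by three operations.

1. We may take convex combinations.
2. We may replace every $\mu_e$ by the product of its marginals.
3. We may relabel each variable $u$ independently by a Markov kernel $K_u$. The new matrix is $K^\top XK$ plus a block diagonal matrix of conditional covariances.

## 3 A reduction from Unique Games

A unique game is a bipartite multigraph with sides $U,W$ and a permutation $\pi$ of $[L]$ on each edge $vw$. A labeling $\ell$ satisfies the edge if $\pi(\ell(w))=\ell(v)$. The value of the game is the largest fraction of edges that can be satisfied. The conjecture says that for all $\zeta,\eta>0$ there is $L$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\eta$.

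We need the standard degree reduction (see [16]).

**Proposition 3.1** *For every $\eta>0$ there is $\Delta$ such that, for every $\zeta>0$, this problem is UG-hard on biregular games of degree at most $\Delta$.*

**Proof:** Replace each vertex on one side, of degree $n$, by $n$ copies. Connect its $n$ edges to the copies along a $d$-regular bipartite expander with normalized second singular value at most $\eta/3$, where $d=d(\eta)$. Each old edge becomes $d$ new ones, and the value does not decrease.

Given a labeling of the new game, let $E_i$ be the set of old edges at this vertex that are satisfied by label $i$. Let $C_i$ be the set of copies labeled $i$. By the expander mixing lemma, the satisfied fraction of these new edges is at most

$$\sum_i\frac{|E_i||C_i|}{n^2}+\frac\eta3\sum_i\frac{\sqrt{|E_i||C_i|}}n\le\max_i\frac{|E_i|}n+\frac\eta3.$$

So the value increases by at most $\eta/3$. Start with soundness $\eta/3$ and apply the operation to both sides in turn. The final degrees are $d^2$ and $d$. ∎

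We also need three analytic results. Let $\mu$ be a distribution with connected support on a finite product $\Omega_1\times\dots\times\Omega_k$. Let $x^1,\dots,x^k$ be words of length $L$ whose columns are independent with law $\mu$.

For $f:\Omega_j^L\to[0,1]$, let $\tilde f(x)$ be the expectation of $f$ after each letter of $x$ is resampled with probability $\gamma$. The *influence* of coordinate $i$ is the expected variance when only that coordinate varies. Influences are convex in the function, and those of $\tilde f$ sum to at most $1/\gamma$. Call $f$ *flat* if every influence of $\tilde f$ is at most $\tau$. The following hold uniformly in $L$.

- **(F1)** [17, Lemmas 2.9 and 6.2] For $\varepsilon>0$ and all sufficiently small $\gamma$, we have $|\mathbb E\prod_jf_j(x^j)-\mathbb E\prod_j\tilde f_j(x^j)|\le\varepsilon$.
- **(F2)** [17, Theorem 1.14] For $\beta>0$ there are $\kappa,\tau>0$, independent of $\gamma$, such that flat functions with means at least $\beta$ satisfy $\mathbb E\prod_j\tilde f_j(x^j)\ge\kappa$.
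- **(F3)** [10, Section 3] Fix a Lipschitz function $\Psi:\mathbb R^m\to\mathbb R$ and $\gamma,\varepsilon>0$. Let $f_1,\dots,f_m$ be flat functions, each of one word. Write each $\tilde f_i$ as a multilinear polynomial in orthonormal mean zero functions of the letters. If $\tau$ is small enough, replacing these functions by centered Gaussians with the same covariances changes $\mathbb E\Psi(\tilde f_1,\dots,\tilde f_m)$ by at most $\varepsilon$.

In an *extended instance* $J$, each variable has a domain $D_u$, and the hard relations are arbitrary relations on these domains. Each payoff $P_e(x,y)$ has an extra argument $y$ in a finite abelian group $M_e$. Put

$$P_e^+(x)=\max_{y\in M_e}P_e(x,y),\qquad P_e^-(x)=\mathbb E_{y\in M_e}P_e(x,y).$$

Let $SDP^+(J)$ be the value of $SDP$ for the payoffs $P^+_e$. Let $\mathrm{OPT}^-(J)$ be the optimum for the payoffs $P^-_e$. An ordinary instance corresponds to trivial groups.

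A *lift* of $J$ is an instance whose variables are copies of those of $J$ or range over the groups $M_e$. Its hard constraints are copies of those of $J$ and equations $y=y_1-y_2+y_3-q$ with $q$ constant. Its soft constraints apply some $P_e$ to copies of the variables of $e$ and to a variable in $M_e$.

A *deformation* of $J$ is a family of maps $g_u^t:D_u\to D_u$, $0\le t\le T$, with the following properties. Each $g^0_u$ is the identity. Each $g_u^T$ is constant with value $s_u$, where $s$ is feasible. Finally, for every hard constraint and $1\le t\le T$,

$$\big(g_{u_1}^{t_1}(x_1),\dots,g_{u_k}^{t_k}(x_k)\big)\in R_h\qquad\forall x\in R_h,\ \forall t_1,\dots,t_k\in\{t-1,t\}.\tag{3.1}$$

The next proof builds on the reduction of [19]. As in [13], Gaussian lower bounds control the hard constraints. The group variables are handled by Håstad's test [8].

**Proposition 3.2** *Let $J$ have a deformation and let $\varepsilon>0$. Among feasible lifts of $J$, it is UG-hard to distinguish optimum at least $SDP^+(J)-4\varepsilon$ from optimum at most $\mathrm{OPT}^-(J)+5\varepsilon$.*

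**Proof:** *Smoothing.* Take an optimal solution of $SDP^+(J)$ and modify all its distributions as follows. With probability $\varepsilon$, choose $t\in[T]$ uniformly and apply $g^{t-1}$ or $g^t$ at each position, using independent fair coins.

By (3.1) and Section 2, the result is a solution. The support of each $\mu_h$ is now connected, because all its tuples are joined to $s$. Next mix each $\mu_e$ with the product of its marginals, with weight $\varepsilon$. Its support also becomes connected. We have lost at most $2\varepsilon$. Let $\Omega_u$ be the support of $\mu_u$.

*Construction.* Take a game from Proposition 3.1. Create a copy $F(u,w,x)$ of $u$ for each $w\in W$ and $x\in\Omega_u^L$. Create a variable $Y(e,w,a)\in M_e$ for each $w\in W$ and $a\in M_e^L$. We write $(x\circ\pi)_i=x_{\pi(i)}$.

Consider a hard constraint $h$, a vertex $v\in U$, edges $vw_1,\dots,vw_k$ (not necessarily distinct), and words $x^1,\dots,x^k$ whose columns lie in the support of $\mu_h$. For every such choice we impose

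$$\big(F(u_j,w_j,x^j\circ\pi_j)\big)_{j\le k}\in R_h.$$

The soft constraints are weighted according to the following experiment.

1. Choose $v\in U$ uniformly and $e$ with probability $w_e$. Choose words $(x^u)_{u\in e}$ with independent columns of law $\mu_e$.
2. Let $r_i\in M_e$ be a best value of $y$ for column $i$. Obtain $r'$ from $r$ by resampling each letter uniformly with probability $\varepsilon$.
3. Choose uniform $a,b\in M_e^L$ and $q\in M_e$, and three independent edges at $v$. Create a new variable $y$ with the hard constraint
$$y=Y(e,w_1,(a+q\mathbf 1)\circ\pi_1)-Y(e,w_2,b\circ\pi_2)+Y(e,w_3,(r'-a+b)\circ\pi_3)-q.$$
4. Choose an independent edge $vw_u$ for each $u\in e$. Apply $P_e$ to $(F(u,w_u,x^u\circ\pi_u))_{u\in e}$ and $y$.

The lift has polynomial size, and its weights can be made rational with arbitrarily small error. It is feasible, since we may set $F(u,\cdot,\cdot)=s_u$.

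*Completeness.* Let $\ell$ violate at most a fraction $\zeta$ of the edges. Call $v\in U$ *bad* if it meets a violated edge. If the distance from $w$ to the bad vertices is $2d+1$, put $t(w)=\max(0,T-d)$. If the distance is infinite, put $t(w)=0$. Set

$$F(u,w,x)=g_u^{t(w)}(x_{\ell(w)}),\qquad Y(e,w,a)=a_{\ell(w)},$$

and define each $y$ by its equation.

At a bad vertex, all neighbors have $t(w)=T$, so the hard constraints see the feasible labeling $s$. At any other vertex $v$, they see column $\ell(v)$ transformed by maps whose indices differ by at most one. They hold by (3.1). So every hard constraint is satisfied.

At most a fraction $\Delta^{O(T)}\zeta$ of $U$ lies within distance $2T$ of a bad vertex. Since $\Delta$ does not depend on $\zeta$, we can make this fraction at most $\varepsilon$. At the remaining vertices, the payoff is applied to column $\ell(v)$ and to $y=r'_{\ell(v)}$. The value is therefore at least $SDP^+(J)-4\varepsilon$.

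*Soundness.* Take a feasible labeling of the lift. For $v\in U$, define averages over the edges $vw$:

$$G_{u,d}(x)=\Pr[F(u,w,x\circ\pi)=d],\qquad G_{e,m}(a)=\Pr[Y(e,w,a\circ\pi)=m].$$

We use the measure $\mu_u^L$ for the former and the uniform measure for the latter. Call $v$ *flat* if all these functions are flat. Fix $\beta>0$ with $2\beta\sum_u|D_u|\le\varepsilon$. Then choose $\gamma\le\varepsilon$, and finally $\tau$, small enough for the finitely many applications of (F1)–(F3) below.

We show that the expected payoff at a flat vertex is at most $\mathrm{OPT}^-(J)+4\varepsilon$.

First we remove $y$. Let $\chi$ be a nontrivial character of $M_e$ and put $A=\sum_m\chi(m)G_{e,m}$. Expand $A$ in the characters $\alpha=(\alpha_1,\dots,\alpha_L)$ of $M_e^L$, and let $|\alpha|$ count the nontrivial $\alpha_i$. Conditionally on the words $x^u$ and on the edges of step 4,

$$\mathbb E\,\chi(y)=\sum_{\alpha:\ \prod_i\alpha_i=\chi}|\hat A(\alpha)|^2\,\hat A(\alpha)\,(1-\varepsilon)^{|\alpha|}\,\alpha(r).$$

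Every $\alpha$ in this sum is nontrivial, so flatness gives $|\hat A(\alpha)|(1-\varepsilon)^{|\alpha|}\le|M_e|\sqrt\tau$. By Parseval's identity, the whole sum has modulus at most $|M_e|\sqrt\tau$. For small $\tau$, the conditional law of $y$ is thus within $\varepsilon$ of uniform. We may replace $P_e$ by $P_e^-$ at a cost of $\varepsilon$.

Next put $\Lambda_u=\{d:\mathbb E\,G_{u,d}\ge\beta\}$. For a hard constraint $h$ and labels $d_j\in\Lambda_{u_j}$, (F2) and (F1) give $\mathbb E\prod_jG_{u_j,d_j}(x^j)>0$. Hence some copy of $h$ receives the tuple $(d_1,\dots,d_k)$, which must belong to $R_h$. Therefore

$$\text{every labeling in }\textstyle\prod_u\Lambda_u\text{ is feasible for }J.\tag{3.2}$$

Now take $L$ independent centered Gaussian vectors whose covariance is the Gram matrix of the vectors $z_{u,i}$ in (2.1). Substitute them into the polynomials $(\tilde G_{u,d})_{d\in D_u}$, and take the nearest point of the probability simplex. Draw a label $\xi_u$ from this point, independently for each $u$.

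The payoff at $v$ for $P_e^-$ is the expectation of the multilinear extension of $P_e^-$ at the points $(G_{u,d}(x^u))_d$. By (F1), we may replace $G$ by $\tilde G$ at a cost of $\varepsilon$. The projection onto the simplex is Lipschitz. So by (F3), the result is within $\varepsilon$ of $\mathbb E P_e^-(\xi)$.

Again by (F3), $\Pr[\xi_u=d]\le2\beta$ for $d\notin\Lambda_u$. By (3.2), $\xi$ is feasible with probability at least $1-\varepsilon$. Its expected value is thus at most $\mathrm{OPT}^-(J)+\varepsilon$. This proves the bound at a flat vertex.

If the labeling has value above $\mathrm{OPT}^-(J)+5\varepsilon$, at least a fraction $\varepsilon$ of $U$ is not flat. Label each such $v$ by a coordinate $i$ of influence above $\tau$. By convexity, for at least a fraction $\tau/2$ of its edges, $\pi^{-1}(i)$ has influence at least $\tau/2$ on the corresponding smoothed indicator function at $w$.

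Put $n_0=\sum_u|D_u|+\sum_e|M_e|$. Each $w$ has at most $2n_0/(\gamma\tau)$ such coordinates. Choosing one at random shows that the game has value at least $\varepsilon\gamma\tau^2/(4n_0)$. We take $\eta$ below this constant. This fixes $\Delta$, and $\zeta$ is chosen last. ∎

## 4 Optimality of the formulation

In this section $H$ is simple and Horn-free. We regard $D$ as an algebra whose operations are all those that preserve $H$. They are idempotent, since $H$ contains the singletons. The nonempty definable relations are exactly the subalgebras of powers of $D$ [5]. In particular, no subalgebra of $D$ has a nontrivial congruence.

An algebra $M$ is *affine* if it has an abelian group structure for which $x-y+z$ is both a term operation and a homomorphism $M^3\to M$. One-element algebras are affine. In an idempotent affine algebra, every subalgebra is a coset, and its translates are the classes of a congruence. So the only subalgebras of a simple idempotent affine algebra are the singletons and the whole algebra.

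We use tame congruence theory [9]. If the variety generated by a finite idempotent algebra admits type 1 or 5, then some quotient of a subalgebra is term equivalent to the two-element set or semilattice [21, 22]. By simplicity, that quotient would be isomorphic to a subalgebra of $D$, which would make the Horn clause definable. So our variety omits types 1 and 5. This has three standard consequences.

- **(A1)** Feasibility is decidable in polynomial time [3, 23]. Using the singletons, we can compute projections of $S$ of bounded arity.
- **(A2)** Finite abelian algebras of the variety are affine [9, Chapters 7 and 9]. In particular, subalgebras of finite products of its finite affine algebras are affine.
- **(A3)** Let $\lambda$ be a maximal congruence of a finite algebra $K$ of the variety, with $K/\lambda$ not affine. If an intersection of congruences is contained in $\lambda$, then so is one of them.

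To see (A3), note that the quotient has type 3 or 4. A minimal set for it is then a pair $\{0,1\}$ with $(0,1)\notin\lambda$ [9, Lemma 4.17]. Every pair outside $\lambda$ is mapped onto it by a unary polynomial [9, Theorem 2.8]. So every congruence not contained in $\lambda$ contains $(0,1)$.

A subalgebra of a product is *subdirect* if it projects onto every factor. We will also use that the connected components of a reflexive symmetric subalgebra of $K^2$ are the classes of a congruence of $K$.

**Proposition 4.1** *A subdirect product $N$ of nonaffine subalgebras $B_1,\dots,B_n$ of $D$ has no homomorphism onto a simple affine algebra with at least two elements.*

**Proof:** Let $\varphi:N\to M$ be a counterexample with $n$ minimum, and put $B=B_1$. Define

$$Q=\{(a,a',\varphi(a',y)-\varphi(a,y)):(a,y),(a',y)\in N\}.$$

This is a subalgebra of $B\times B\times M$. Some member has a nonzero last entry, since otherwise $\varphi$ would factor through the last $n-1$ coordinates.

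We claim that the last entry is determined by the first two. Suppose $(a,a',d_1),(a,a',d_2)\in Q$ with $d_1\ne d_2$. We may assume $d_1\ne0$, with witness $y$. The subalgebra $B_y=\{b:(b,y)\in N\}$ is simple, so the nonconstant homomorphism $\varphi(\cdot,y)$ embeds it in $M$.

Let $p$ be a term acting as $x-y+z$ on $M$. Since $a,a'\in B_y$, we have $p(a,a',a')=a$. Applying $p$ to $(a,a,0)$, $(a,a',d_2)$ and $(a,a',d_1)$ gives $(a,a,d_1-d_2)\in Q$. This contradicts the definition of $Q$.

Write $d(a,a')$ for the last entry. Let $\rho$ be the projection of $Q$ on $B^2$, which is reflexive and symmetric. Call $a$ *active* if $d(a,\cdot)$ is not identically zero on the neighborhood $\rho(a)$. In that case $d(a,\cdot)$ embeds the simple algebra $\rho(a)$ in $M$. The image has at least two elements, so $\rho(a)\cong M$.

By injectivity, every other $a'\in\rho(a)$ has $d(a',a)=-d(a,a')\ne0$, so it is active too. The subalgebra $\rho(a)\cap\rho(a')$ contains $a$ and $a'$. Hence it equals both $\rho(a)$ and $\rho(a')$.

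Thus $\rho(a)$ is a connected component of $\rho$ with at least two elements. Since $B$ is simple, $B=\rho(a)\cong M$, a contradiction. ∎

The next two propositions supply the deformation. For posets, a link between omitted types and dismantlability appears in [15].

**Proposition 4.2** *Let $K$ be a subdirect product of nonaffine subalgebras of $D$. If no projection of $K$ on two coordinates is the graph of a bijection, then $K$ is connected.*

**Proof:** Relate $x,x'\in K$ if $\prod_i\{x_i,x'_i\}\subseteq K$. This relation is definable, reflexive and symmetric, and its components are those of $K$. So the components of $K$ form a congruence $\theta$.

Suppose $K$ is not connected, and let $\lambda\supseteq\theta$ be a maximal congruence. By Proposition 4.1, (A3) applies to $\lambda$. The kernels $\eta_i$ of the coordinate projections are maximal congruences, and they are distinct by hypothesis. Their intersection is equality, so $\eta_i=\lambda$ for some $i$.

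Tuples that agree outside coordinate $i$ lie in the same component. Hence $\bigcap_{j\ne i}\eta_j\subseteq\theta\subseteq\lambda$. By (A3), $\eta_j=\lambda=\eta_i$ for some $j\ne i$, a contradiction. ∎

Call an instance with definable hard relations *reduced* if each hard constraint has distinct variables and $R_h=S_h$, each $D_u=S_u$ is nonaffine, and no $S_{uu'}$ with $u\neq u'$ is the graph of a bijection.

**Proposition 4.3** *Every reduced instance has a deformation.*

**Proof:** Let $K$ be the set of families $(g_u:D_u\to D_u)_u$ that map every $R_h$ into itself. We view a family as a tuple indexed by the pairs $(u,a)$. Then $K$ is definable. It contains the identity, and it contains each feasible labeling as a family of constant maps. So it is subdirect in $\prod_{(u,a)}D_u$.

For $u\ne u'$, its projection on $(u,a),(u',b)$ contains $S_{uu'}$. For $a\ne b$, its projection on $(u,a),(u,b)$ contains both the diagonal and $(a,b)$. Neither is the graph of a bijection.

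By Proposition 4.2, a path in $K$ joins the identity to a feasible labeling. Each step changes the map of only one variable, so (3.1) holds. ∎

It remains to deal with affine domains. Call a variable $u$ *affine* if $S_u$ is affine. Let $N$ and $M$ be the projections of $S$ on the nonaffine and on the affine variables. By (A2), $M$ is affine.

**Proposition 4.4** *There is $c\in N$ with $\{c\}\times M\subseteq S$.*

**Proof:** Each fiber $F(x)=\{y:(x,y)\in S\}$ is a subalgebra of $M$. Choose $c$ with a largest fiber and suppose $F(c)\ne M$. The translates of $F(c)$ form a congruence, which lies in a maximal congruence $\lambda$ of $M$.

If every fiber lay in one $\lambda$-class, we would obtain a homomorphism from $N$ onto $M/\lambda$, contrary to Proposition 4.1. So some fiber $F(x)$ meets two classes.

Let $p$ be a term acting as $x-y+z$ on $M$. The fiber of $p(c,c,x)$ contains $F(c)-F(c)+F(x)$, which contains two distinct translates of $F(c)$. This contradicts the choice of $c$. ∎

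**Proposition 4.5** *For every instance $I$ and $\varepsilon>0$ there is a reduced extended instance $J$ with*

$$SDP^+(J)\ge SDP^*(I)-\varepsilon,\qquad \mathrm{OPT}^-(J)\le\mathrm{OPT}(I)+\varepsilon.$$

*Every lift of $J$ can be rewritten in polynomial time as an instance over $H$ and $\mathcal P$ with the same optimum.*

**Proof:** Take an optimal solution of $SDP^*(I)$. Replace each $R_h$ by $S_h$, and add the unary constraints $S_u$. From each class of nonaffine variables related by bijections, keep one variable and substitute it for the others, composing the payoffs with the bijections. The two extra requirements of $SDP^*$ ensure that the solution survives these steps with the same value.

Take $c$ from Proposition 4.4 and an integer $r\ge\max(2,1/\varepsilon)$. Mix the solution, with weight $1/r$, with a feasible labeling extending $c$.

Let $N_h$ and $M_h$ be the projections of $S_h$ on its nonaffine and affine variables, and define $M_e$ likewise. Let $F_h(x)\subseteq M_h$ be the fiber of $S_h$ over $x\in N_h$. Call $x$ *central* if $F_h(x)=M_h$. The restriction $c_h$ of $c$ is central. Put

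$$Z_h=\Big\{(x^1,\dots,x^r)\in N_h^r:\ \sum_{i=1}^r\big(F_h(x^i)-F_h(x^i)\big)=M_h\Big\}.$$

This relation is definable. Indeed, for each $q\in M_h$ it asserts the existence of $y^i,y'^i\in F_h(x^i)$ with $\sum_i(y^i-y'^i)=q$, and the group operations are definable. It contains every tuple with a central entry. Since fibers are cosets, it contains $(x,\dots,x)$ only if $x$ is central.

The instance $J$ consists of $n$ copies of the nonaffine variables, with $n$ large. Each copy carries the constraints $N_h$. For every $h$ and every $r$ distinct copies, we also impose $Z_h$. Each copy carries every soft constraint $e$ with weight $w_e/n$, and the affine arguments of $e$ form the extra argument $y\in M_e$.

*The optimum.* In a feasible labeling of $J$, each noncentral tuple of $N_h$ occurs in fewer than $r$ copies. So in all but $r\sum_h|N_h|$ copies, the labeling $x$ is central at every $h$. Then $(x,y)$ is feasible for $I$ for every $y\in M$. A uniform $y\in M$ projects to a uniform element of each $M_e$. So the value of $x$ for the payoffs $P_e^-$ is at most $\mathrm{OPT}(I)$. For large $n$ this gives the second inequality.

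*The relaxation.* Observe that

$$\text{a labeling with all copies in $N$, at most $r-1$ of them different from $c$, is feasible for $J$.}\tag{4.1}$$

Give all copies the same distributions and vectors. The marginal of $\mu_h$ on $N_h$ has the form $\frac1r\mathbf 1_{c_h}+(1-\frac1r)\nu$ for a distribution $\nu$. On a constraint $Z_h$, give the tuple $c_h$ to one uniformly chosen copy and draw the other $r-1$ tuples from $\nu$. The marginals are correct.

By (4.1), every tuple used on a hard constraint extends to a feasible labeling of $J$. We may therefore replace each hard relation of $J$ by the corresponding projection of its feasible set. Since $P_e^+(x)\ge P_e(x,y)$ for $y\in M_e$, the first inequality follows.

*The instance is reduced.* By (4.1), the domains are still the sets $S_u$. The projection on two variables of one copy contains $S_{uu'}$. The projection on variables of different copies contains $S_u\times\{c_{u'}\}$. Neither is the graph of a bijection.

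Finally, all relations and equations in a lift of $J$ are definable, and so are the bijections used in its payoffs. We replace them by their definitions, using new variables. ∎

**Theorem 4.6** *Let $H$ be a finite, simple and Horn-free set of relations containing the singletons, and let $\mathcal P$ be any finite set of payoffs.*

*(i) $SDP^*(I)$ can be computed within additive error $2^{-b}$ in time polynomial in $b$ and the size of $I$.*

*(ii) For every instance $I_0$ and every $\varepsilon>0$, it is UG-hard to distinguish feasible instances with optimum at least $SDP^*(I_0)-\varepsilon$ from those with optimum at most $\mathrm{OPT}(I_0)+\varepsilon$.*

**Proof:** Part (ii) follows from Propositions 4.5, 4.3 and 3.2.

For (i), (A1) allows us to write down the program, and only precision needs attention. Add the valid linear conditions that the entries of $X$ lie in $[-1,1]$, that the rows $ua$ sum to row $0$, and that row $ua$ vanishes for $a\notin S_u$. The ellipsoid method finds a point that satisfies all linear conditions, has $X\succeq-\eta\,\mathrm{Id}$, and has value at least $SDP^*(I)-\eta$. It takes time polynomial in the input size and $\log(1/\eta)$.

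Let $X_0$ be the average moment matrix of polynomially many feasible labelings whose incidence vectors span those of $S$. Its kernel consists of the identities $\sum_uf_u(x_u)=\text{constant}$ valid on $S$. We claim that these follow from the row conditions.

Use the row conditions to merge all variables related by bijections. The remaining affine domains are simple, so every two of them have the full product as projection. The affine variables are therefore pairwise independent on $\{c\}\times M$, and taking variances shows that their functions $f_u$ are constant. The other $f_u$ are then constant because $N$ is connected, by Proposition 4.2. This proves the claim.

Thus $\ker X_0\subseteq\ker X$. The nonzero eigenvalues of $X_0$ are at least $2^{-\mathrm{poly}}$. Mixing our point with these labelings, with weight $2^{\mathrm{poly}}\eta$, makes it feasible. So its value is within $2^{\mathrm{poly}}\eta$ of $SDP^*(I)$. ∎

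Theorem 4.6 determines the whole approximation curve. Distinguishing $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le s$ is polynomial if $s<\Gamma^*(c')$ for some $c'<c$. It is UG-hard if $s>\Gamma^*(c')$ for some $c'>c$. In particular, the threshold ratio for estimating the optimum is $\inf_I\mathrm{OPT}(I)/SDP^*(I)$, taken over instances of positive value.

The hypotheses are easy to check in the examples of Section 1. For linear equations over a field, all definable relations are affine subspaces. For the order of a lattice, the operation $(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$ preserves the order but not the Horn clause. If a congruence identifies $a\not\le b$, consider the monotone idempotent operation equal to $y\vee z$ when $x\ge a$ and to $y\wedge z$ otherwise. It shows that the congruence identifies everything. The remaining examples belong to the next section.

## 5 A polynomial time rounding algorithm for dismantlable constraints

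Call $H$ *dismantlable* if there are maps $\psi^0,\dots,\psi^T:D^2\to D$, with $\psi^0(x,s)=x$ and $\psi^T(x,s)=s$, such that for all $1\le t\le T$,

$$\big(\psi^{t_j}(x_j,s_j)\big)_j\in R\qquad\forall R\in H,\ \forall x,s\in R,\ \forall t_j\in\{t-1,t\}.$$

This notion comes from the study of finite duality [2, 14]. Here are two examples.

- *Packing constraints.* Suppose that every relation other than the singletons remains true when an entry is replaced by a fixed label $*$. Take $T=2$, with $\psi^1(x,s)=x$ if $x=s$ and $\psi^1(x,s)=*$ otherwise.
- *The relation $|x-y|\le1$ on $\{0,\dots,r\}$.* Take $\psi^t=\max(x,\min(s,t))$ for $t\le r$, and $\psi^t=\max(s,\min(x,2r-t))$ for $r\le t\le2r$. Cut separators correspond to $r=2$.

Every instance over a dismantlable $H$ has a connected feasible set. A nontrivial equivalence relation would give a disconnected one. So would two opposite implications obtained from the Horn clause. Hence $H$ is simple and Horn-free, and by (A1) we can find a feasible labeling $s$.

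Call marginals $(\mu_u)$ *admissible* if distributions $\mu_h$ as in $SDP$ exist for them.

**Proposition 5.1** *Let $H$ be dismantlable and $\delta>0$. There is a finite set $\mathcal G$ of distributions such that any admissible rational marginals can be replaced, in polynomial time, by admissible marginals in $\mathcal G$, each within total variation distance $\delta$ of the original.*

**Proof:** Variables in no hard constraint can be rounded freely, so we ignore them. Let $B_u$ be the closure of the support of $\mu_u$ under the maps $\psi^t(\cdot,s_u)$. Put $R'_h=R_h\cap\prod_jB_{u_j}$.

This relation projects onto each $B_{u_j}$, and each of its tuples is joined to $s$ by single changes. Summing the changes at position $j$ along such a path moves mass from $x_j$ to $s_j$ at that position alone. Hence the polytope $\Pi_h$ of marginals of distributions on $R'_h$ has full dimension in the product of the simplices on the sets $B_{u_j}$.

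Merge the variables with equal $(B_u,s_u)$ and delete repeated constraints. Only finitely many systems arise in this way. We show that each of them has consistent distributions with full support on the relations $R'_h$.

Fix $h$ and $x\in R'_h$. Unfold the system into an infinite tree rooted at a copy of $h$. In this tree, each copy of a variable belongs to exactly one constraint copy for each occurrence of that variable. Since all projections are onto, $x$ extends to a feasible labeling of the tree.

Give depth $0$ to the variables of the root, and let the depth increase by one across each further constraint. At depth $d$, apply $\psi^{\min(d,T)}(\cdot,s_u)$. The labeling stays feasible and now differs from $s$ in finitely many places.

For each constraint $h'$, let $\Delta_{h'}$ be the sum of $\mathbf 1_{\text{tuple}}-\mathbf 1_s$ over its copies. The marginal of $\Delta_{h'}$ at an occurrence of $u$ is the analogous sum over all copies of $u$. So these signed measures are consistent, and they are negative only at $s$. For small $\theta>0$, the measures $\mathbf 1_s+\theta\Delta_{h'}$ are consistent distributions giving positive mass to $x$. Averaging over $h$ and $x$ gives full support.

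Let $\nu_u$ be the resulting marginals. They lie in the interior of every $\Pi_h$, at a distance from the boundary that is bounded below in terms of $H$. So $(1-\frac\delta2)\mu_u+\frac\delta2\nu_u$ remains admissible after rounding to a sufficiently fine fixed grid in the simplex on $B_u$. ∎

We can now use the variable folding method of [20] while keeping every hard constraint.

**Theorem 5.2** *Let $H$ be dismantlable and contain the singletons, and let $\varepsilon>0$. A randomized polynomial time algorithm returns a feasible labeling whose value is at least $\Gamma(SDP(I)-\varepsilon)$ with probability at least $1/2$. Conversely, for every $I_0$, it is UG-hard to distinguish optimum at least $SDP(I_0)-\varepsilon$ from optimum at most $\mathrm{OPT}(I_0)+\varepsilon$.*

**Proof:** The maps $\psi^t(\cdot,s_u)$ form a deformation of any instance. So the hardness follows from Proposition 3.2.

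For the algorithm, let $k$ bound the arity of the payoffs and let $\delta$ be small. Solve $SDP$, with the linear conditions satisfied exactly, and apply Proposition 5.1. Transport the distributions $\mu_e$ to the new marginals by independent kernels, each changing its label with probability at most $\delta$. This costs at most $k\delta$. Since the marginals now lie in $\mathcal G$, a small numerical error in $X\succeq0$ is removed by mixing with the product distributions.

Fix a basis $(\chi_i)$ for each member of $\mathcal G$, and take vectors as in (2.1). Apply a random Gaussian projection to $\mathbb R^d$. Replace the image of each tuple $(z_{u,i})_i$ by the nearest member $(z'_{u,i})_i$ of a fixed finite net of orthonormal tuples. Also give each variable a random color out of $\lceil k^2/\delta\rceil$. Put

$$\theta_e=\sum_{\{u,u'\}\subseteq e}\ \sum_{i,j}\big(\langle z'_{u,i},z'_{u',j}\rangle-\langle z_{u,i},z_{u',j}\rangle\big)\chi_{u,i}\chi_{u',j}.$$

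Keep $e$ if its variables have distinct colors and $|\theta_e|\le\delta$ everywhere. For a large constant $d$ and a fine net, each $e$ is kept with probability at least $1-2\delta$. With probability at least $1/2$, the deleted weight is at most $4\delta$.

For each kept constraint, define

$$\mu'_e=(1-\delta)\mu_e+\big(\delta+(1-\delta)\theta_e\big)\prod_{u\in e}\mu_u.$$

This is a distribution with the same marginals, and $\mu_e'\ge(1-\delta)\mu_e$. Its correlations between distinct variables are $(1-\delta)\langle z'_{u,i},z'_{u',j}\rangle$.

Merge the variables with the same color, label $s_u$, marginal $\mu_u$ and tuple $(z'_{u,i})_i$. The resulting instance $I'$ inherits all hard constraints and the kept soft constraints. It is feasible and has a bounded number of variables.

Give each merged variable new orthonormal vectors $o_{u,i}$, orthogonal to everything else. The vectors $\sqrt{1-\delta}\,z'_{u,i}+\sqrt\delta\,o_{u,i}$ satisfy (2.1) for $\mu'_e$. Hence $SDP(I')\ge SDP(I)-O(k\delta)\ge SDP(I)-\varepsilon$.

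Solve $I'$ by enumeration. Its optimal labeling is feasible for $I$ and has value at least $\Gamma(SDP(I)-\varepsilon)$. ∎

## 6 The maximum cut separator problem

Let $\alpha=0.8785\ldots$ be the Goemans–Williamson constant.

**Theorem 6.1** *For nonnegative costs and every $\varepsilon>0$, the maximum cut separator problem has a randomized polynomial time $(\alpha/2-\varepsilon)$-approximation. Approximating it within $\alpha/2+\varepsilon$ is UG-hard.*

**Proof:** In any feasible partition, $\delta(C)$ is the disjoint union of $\delta(A)$ and $\delta(B)$. Suppose that $\delta(A)$ carries at least half of the optimum.

Contract $b$ and its neighbors into one vertex. Apply the algorithm of [6] with opposite vectors assigned to this vertex and to $a$. We obtain a set $A'\ni a$ that avoids $b$ and its neighbors. Its cut has expected cost at least $\alpha-\varepsilon$ times that of $\delta(A)$. The partition with parts $A'$, $\{b\}$ and the remainder is feasible, and its cost is at least that of $\delta(A')$. We also try the symmetric choice and keep the better result.

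For the hardness, take a graph of total weight $1$ with Goemans–Williamson value $c$ and maximum cut at most $(\alpha+\varepsilon)c$ [4]. Let $J$ consist of two copies of it, with halved weights and the payoff $\mathbf 1[x\ne x']$ on each edge. The domains are $\{A,C\}$ in the first copy and $\{B,C\}$ in the second. For every pair of variables in different copies, forbid $(A,B)$.

One of the two copies must be labeled $C$ entirely, so $\mathrm{OPT}(J)\le(\alpha+\varepsilon)c/2$. On the other hand, take uniform marginals, and let each hard constraint be uniform on $(A,C)$ and $(C,B)$. The Goemans–Williamson vectors satisfy (2.1) for suitable $\mu_e$, so $SDP(J)\ge c$. Sending every label to $C$ is a deformation with $T=1$. Hence Proposition 3.2 applies.

A lift of $J$ is a cut separator instance. Its soft constraints are weighted edges and its hard constraints are edges of cost zero. We join $a$ to all variables of the first kind and $b$ to all variables of the second kind, also at cost zero. Feasible partitions then correspond to feasible labelings of the same value. ∎

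## 7 Conclusion

Under the Unique Games Conjecture, we determined the approximability of the optimal value for all simple Horn-free hard constraints, with arbitrary payoffs and on every finite domain. One consequence is that the separation requirement costs exactly a factor of two compared with the maximum cut problem.

Two limitations remain. First, Theorem 4.6 concerns the optimal value, and we construct a matching labeling only for dismantlable constraints. Second, we do not treat languages that define the Horn clause or a nontrivial equivalence relation. For these, the feasible set can be disconnected for reasons other than bijections and linear equations, so our construction of the deformation does not apply.
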